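# Visual Servoing Without Spurious Minima: Symmetric Planar Targets of Bounded Apparent Size at a Centred Frontal Goal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid visual servoing uses a pose term, weighted above a threshold, to remove the local minima of the image error. We prove that a standard family of tasks has no such minima to remove. The target is any planar, centrally symmetric, noncollinear set of points, and the goal views it frontally and centred. Its apparent size $\ell$, which for a square marker is side over distance, is at most $1/2$. With exact features and depths, classical image-based servoing then has at most two equilibria among all poses with the points in front of the camera: the goal and an explicit saddle. For a square the goal is the only one. Below an explicit error level, almost every trajectory either converges to the goal or is unbounded, and on each lower sublevel set every sufficiently small positive pose weight gives convergence from almost every start. For isotropic targets with $\ell\le1/4$, no positive weight creates a minimum at a tilt of up to $90^\circ$. For these targets, a barrier on a circular image region, on depth and on tilt gives visibility and convergence from almost every admissible start, at every positive weight. The proofs use exact perspective and no computer search.

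## I. Introduction

Image-based visual servoing (IBVS) moves a camera so that the images of a few points reach prescribed positions. With four or more points its general stability theory is local, and the size of its basin is a long-standing question [3]. The law can stop at a local minimum or retreat to infinity [4]. Hybrid laws add a weighted pose error to prevent these failures [7], [8].

Abdul Hafez [1] analysed a smooth hybrid law as a gradient flow. That work gives a sufficient weight for any geometry, between 36 and 1430 on five benchmarks, and certifies regions of attraction by a six-dimensional interval search for each geometry. It also introduces a visibility barrier, whose convergence hypothesis is checked numerically. Yet its searches find no IBVS minimum at all in 353 of 496 random geometries. This suggests two questions. For which tasks is the threshold zero? And for such tasks, can the critical points of the barrier cost be controlled at every level and every weight?

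This paper answers both for a family that contains the most familiar task in the field, positioning in front of a square marker. Throughout, the target is planar and centrally symmetric, and the goal is frontal and centred. The apparent size $\ell$ is defined in (1). The contributions are:

1. *Two test motions* (Section IV). For $\ell\le1/2$, a retreat lowers the image error whenever the camera is close to the target. A second rigid motion, which moves the linear part of the homography along a straight line, treats the other poses. Its effect on the pose error has a closed form.
2. *All equilibria of IBVS* (Section V). For $\ell\le1/2$ and any number of points, these are the goal and at most one saddle.
3. *Regions of attraction* (Section VI). For the same targets and below an explicit error level, unbounded retreat is the only failure of IBVS outside a null set. On each lower sublevel set, every sufficiently small positive weight removes it.
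4. *Every weight, with visibility* (Section VII). For isotropic targets with $\ell\le1/4$, the threshold is zero on the poses tilted by at most $90^\circ$. A barrier law with a circular image region, a depth floor and a tilt limit converges from almost every start in its domain.

Section VIII discusses the hypotheses and what remains open.

## II. Related Work

*Equilibria of IBVS.* Chaumette [4] exhibited local minima and the retreat caused by a half-turn about the optical axis. Colotti et al. [5] computed all equilibria of individual tasks with four and five points by computer algebra. Global stability is known for a cylinder with specially chosen features [6]. We know of no earlier classification of the equilibria of six-degree-of-freedom point IBVS for an explicit family with arbitrarily many points.

*Hybrid laws.* Weighted image and pose costs appear in [7], [8], and partitioned errors in [9]. The folds that destroy IBVS minima, and a collision with an object point, are reported in [2]. We take the smooth cost, its gradient-flow structure and the barrier in the potential from [1]. That paper treats arbitrary geometry, and our results do not replace it outside our family.

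*Visibility.* Cowan et al. [10] obtain almost global convergence with visibility, including for planar targets, by pulling a navigation function back through a designed change of coordinates. Chesi et al. [11] use switching and backward motion. Here the image term is the ordinary sum of squared point errors, so its critical points have to be found and cannot be prescribed.

*Planar pose.* The affine part of the image of a plane determines the tilt up to a reflection [12], [14]. This accounts for the second minimum often met in planar pose estimation [13]. Our coordinates follow that decomposition, but retain all perspective terms.

## III. Symmetric Targets and the Hybrid Cost

### A. Targets, cost and law

The camera pose $(T,R)$ is expressed in the goal frame. Lengths are scaled so that the object points are $(p_i,1)$, with $p_i\in\mathbb R^2$ and $i=1,\dots,n$. Their camera coordinates are $q_i=R^\top((p_i,1)-T)=Z_i(s_i,1)$, and their image errors are $e_i=s_i-p_i$. The configuration space $M$ is the set of poses with all $Z_i>0$. We drop the index $i$ and write $\operatorname{av}$ for the mean over the points.

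**Assumption 1** (in force throughout). The set $\{p_i\}$ is invariant under $p\mapsto-p$ and is not collinear.

Let $r=\max|p_i|$, and let $0<\lambda\le\Lambda$ be the eigenvalues of $\Sigma=\operatorname{av}[pp^\top]$. The *apparent size* is

$$\ell=r^2/\sqrt\lambda\ \ge\ \sqrt2\,r. \tag{1}$$

For the corners of a rectangle with sides $a\ge b$, $\ell=(a^2+b^2)/(2b)$. For a square, $\ell\le1/2$ therefore means a goal distance of at least two side lengths. The target is *isotropic* if $\lambda=\Lambda$, as squares and square grids are.

With $\theta$ the rotation angle of $R$, the cost and the law are

$$E_\rho=\tfrac12\operatorname{av}|e|^2+\rho P,\qquad P=\tfrac12|T|^2+1-\cos\theta,\qquad \xi=-\big(\tfrac1nL^\top L+\rho I\big)^{-1}\nabla E_\rho. \tag{2}$$

Here $\xi$ is the camera twist, $L$ is the interaction matrix ($\dot s=L\xi$ for the stacked features), and $\nabla$ is the gradient with respect to the twist. This is the law of [1] with weight $n\rho$ and unit gain. It is a gradient flow wherever the inverted matrix is positive definite.

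At $\rho=0$ we use classical IBVS, $\xi=-L^+e$, which agrees with (2) where $L$ has full rank. Its equilibria are the zeros of $L^\top e$, that is, the critical points of $E_0$.

A critical point is *second-order* if its Hessian is positive semidefinite, and a *strict saddle* otherwise. We use the following standard facts.

**Lemma 1** (Gradient flows). *Let $E$ be $C^2$ and semialgebraic on an open set of poses with a smooth metric. A trajectory of the gradient flow that stays in a compact subset exists for all time and converges to a critical point. The starts that converge to strict saddles form a null set.*

*Proof.* Convergence follows from the Kurdyka–Łojasiewicz inequality [15]. At a strict saddle, the derivative of the time-one map has an eigenvalue above 1. By the centre-stable manifold theorem [16, Thm. III.7], the orbits that remain in a small neighbourhood lie in a $C^1$ disc of positive codimension. Countably many such neighbourhoods cover the strict saddles, and the preimages of the discs under iterates of the map are null, as in [17]. ∎

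### B. Homography coordinates

Write $R^\top=[\,Q\ \ \nu\,]$ with $Q\in\mathbb R^{3\times2}$. Then $q=Qp+q_0$, where $q_0$ is the centre of the target. The vector $V=q_0-\nu=-R^\top T$ has norm $|T|$.

By symmetry, the depth $d$ of the centre is positive on $M$. Put

$$\sigma=1/d,\qquad S=\sigma r,\qquad \sigma q_0=(t,1),\qquad \sigma Q=\begin{pmatrix}A\\ \gamma^\top\end{pmatrix},\qquad \delta=\gamma\cdot p,\qquad z=1+\delta.$$

Then

$$Z=dz,\qquad s=\frac{Ap+t}{z},\qquad A^\top A+\gamma\gamma^\top=\sigma^2I. \tag{3}$$

In particular $|Ap|^2+\delta^2\le S^2$. Also $|\delta|<1$, because the points $p$ and $-p$ both have positive depth.

Let $\eta=\nu_3=\cos\psi$, where $\psi\in[0,\pi]$ is the *tilt*. If $\eta>-1$, then $R^\top$ is a rotation by $\psi$ about an axis in the image plane, followed by a *roll* $\phi$ about the optical axis. Let $\Omega$ be the planar rotation by $\phi$, and put $c=\cos\phi$ and $k=\tan(\psi/2)$. For some unit vector $w\in\mathbb R^2$, and with $\kappa=k\Omega w$,

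$$Q=\begin{pmatrix}\Omega-\sin\psi\;\kappa w^\top\\ \sin\psi\;w^\top\end{pmatrix},\qquad \nu=\big(-(1+\eta)\kappa,\ \eta\big),\qquad \operatorname{tr}R=(1+\eta)c+\eta. \tag{4}$$

We will use $k\sin\psi=(1+\eta)k^2=1-\eta$.

### C. Opposite points

Every function $F$ of $p$ splits into an even part $F_{\rm e}$ and an odd part $F_{\rm o}$. Define

$$\beta=(1-\delta^2)^{-1},\qquad \langle F,G\rangle=\operatorname{av}[F\cdot G/z],\qquad \|F\|^2=\langle F,F\rangle.$$

Since $1/z=\beta(1-\delta)$,

$$\operatorname{av}[F/z]=\operatorname{av}[\beta(F_{\rm e}-\delta F_{\rm o})],\qquad \|F\|^2=\operatorname{av}\big[\beta|F_{\rm e}-\delta F_{\rm o}|^2+|F_{\rm o}|^2\big]. \tag{5}$$

Let $m$ and $g$ be the even and odd parts of $e$, and set

$$h=p+g,\qquad Y=p+2g,\qquad \mu=m-\delta g,\qquad u=(A-I)p.$$

Thus $s=m+h$. The even and odd parts of $zs=Ap+t$ are $t=m+\delta h$ and $Ap=h+\delta m$. Hence

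$$h=\beta(A-t\gamma^\top)p,\qquad \mu=t-\delta Y,\qquad u=g+\delta m. \tag{6}$$

## IV. Two Test Motions

We describe a camera motion by the velocity $\dot q$ it gives to the target in the camera frame. At a critical point, the cost has zero derivative along every such motion.

### A. Retreat

For $f\in\mathbb R^2$, the translation $\dot q=(f,1)$ gives $\dot s=-\sigma(s-f)/z$. It draws every feature towards $f$. With $N=\|s-f\|$ and $N^*=\|p-f\|$, the Cauchy–Schwarz inequality gives

$$-d\,\dot E_0=\langle e,s-f\rangle\ \ge\ N(N-N^*). \tag{7}$$

Near an object point the weight $1/z$ is unbounded. The next lemma chooses $f$ to cancel this singularity.

**Lemma 2** (Focus of retreat). *Let $\ell\le1/2$. At every pose of $M$:*

1. *there is a unit vector $a$ such that $N^2\ge\operatorname{av}|h|^2\ge\operatorname{av}(a\cdot h)^2\ge\sigma^2\lambda=(Sr/\ell)^2$ for every $f$;*
2. *if $S^2\le0.27$, some $f$ has $N^{*2}\le1.08\,r^2$;*
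3. *if $S^2>0.27$, some $f$ with $|f|\le r$ has $N^*<2\ell N$.*

*Proof.* The first inequality of item 1 follows from (5). Take a unit vector $y\perp\gamma$ and put $a=Ay/\sigma$, a unit vector by (3). The matrix $B=A-t\gamma^\top$ satisfies $a\cdot By=\sigma$. By (6), $\operatorname{av}(a\cdot h)^2\ge\lambda|B^\top a|^2\ge\lambda\sigma^2$.

Suppose $S\le1$. Choose $\vartheta\in[0,1]$ with $2\vartheta/(1+\vartheta^2)=|\gamma|r$. Let $f=-\vartheta r\gamma/|\gamma|$, or $f=0$ if $\gamma=0$. Expanding the square gives $|p-f|^2\le r^2(1+\vartheta^2)z$. Since $|\gamma|r\le S$,

$$N^{*2}\le r^2(1+\vartheta^2)\le\frac{2r^2}{1+\sqrt{1-S^2}}.$$

This proves item 2. The function $x(1+\sqrt{1-x})$ is concave and exceeds $1/2$ at $x=0.27$ and at $x=1$. Together with item 1, this proves item 3 when $S\le1$.

Suppose $S>1$, so that $d<r<\ell N$. Let $f$ be the point of the disc $|f|\le r$ nearest to $(T_1,T_2)$. Projection onto the disc does not increase distances, so $|p-f|\le|q|=dz\sqrt{1+|s|^2}$. Moreover $\operatorname{av}|p-f|^2\le2r^2$, and $z<2$ gives $(\operatorname{av}|s|^2)^{1/2}\le r+\sqrt2N$. Using $\sqrt2r\le\ell$,

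$$N^{*2}\le d\operatorname{av}\Big[|p-f|\sqrt{1+|s|^2}\Big]\le\sqrt2\,r\sqrt{r^2+(r^2+\sqrt2rN)^2}\le\ell^2N^2\sqrt{2+2(1+r)^2}<4\ell^2N^2.\qquad∎$$

### B. Straightening the homography

The next motion satisfies $\dot A=\sigma(A-I)$. Its reverse therefore carries $A$ straight towards its goal value $I$.

**Lemma 3** (Straightening motion). *Let $\eta>-1$ and $\tau\in\mathbb R^2$. The velocity*

$$\dot q=cq-(p-\tau,\ 1+\kappa\cdot p) \tag{8}$$

*is that of a rigid motion. Along it, $\dot s=\sigma\big(e+(\kappa\cdot p)s+\tau\big)/z$ and $\dot\eta=-c(1-\eta)$, and*

$$d\,\dot E_0=D(\tau):=\langle e,\ e+(\kappa\cdot p)s+\tau\rangle, \tag{9}$$

$$\dot P=c|V|^2-V\cdot(kw-\tau,\ 1-c)+1-c^2+\tfrac12c(1+c)(1-\eta). \tag{10}$$

*Proof.* Equation (8) says that $\dot Q=cQ-\binom{I}{\kappa^\top}$ and $\dot q_0=cq_0+(\tau,-1)$. By (4), $Q^\top\dot Q=cI-\Omega^\top$. This matrix is skew, so the motion is rigid. The quotient rule gives $\dot s$, and (9) follows.

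Differentiating $Q^\top\nu=0$ gives $Q^\top\dot\nu=-\kappa$. Hence

$$\dot\nu=-Q\kappa=-\big(\Omega\kappa-c(1-\eta)\kappa,\ c(1-\eta)\big),$$

whose last component is $\dot\eta$. Since $\Omega\kappa-2c\kappa=-\Omega^\top\kappa=-kw$, we obtain $\dot V=cV-(kw-\tau,1-c)$.

The upper block of $Q$ has trace $(1+\eta)c$, so $\operatorname{tr}\dot R=c^2(1+\eta)-2+\dot\eta$. Substituting in $\dot P=V\cdot\dot V-\tfrac12\operatorname{tr}\dot R$ gives (10). ∎

The lateral velocity $\tau$ is free. We choose it so that the term of uncertain sign in $D$ is bounded by a variance.

**Lemma 4** (Strict descent). *Let $\ell\le1/2$, $\eta>-1$, $S^2\le0.27$ and $r^2\operatorname{av}|Y|^2\le0.27\lambda$. Put*

$$J=\frac{\operatorname{av}[\beta Yp^\top]}{\operatorname{av}\beta},\qquad \bar e=\frac{\operatorname{av}[e/z]}{\operatorname{av}\beta},\qquad \tau^*=-J\kappa-\tfrac12\bar e.$$

*Then $D(\tau^*)>0$ unless the pose is the goal.*

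*Proof.* Write $x=\delta^2$ and $\zeta=\delta\,(\kappa\cdot p)$. Note that $1\le\beta\le1.37$.

*Step 1: pairing.* The even and odd parts of $e\cdot s$ are $|m|^2+g\cdot h$ and $m\cdot Y$. Also

$$m\cdot Y-\delta(|m|^2+g\cdot h)=\mu\cdot Y+\delta(|g|^2-|m|^2).$$

Applying (5) to (9) therefore gives

$$D(\tau)=\operatorname{av}\beta\Big[\mu\cdot\big(\mu+(\kappa\cdot p)Y+\tau\big)+(1-x+\zeta)|g|^2-\zeta|m|^2\Big]. \tag{11}$$

*Step 2: the first term.* Let $W=J-Yp^\top$, so that $\operatorname{av}[\beta W]=0$. By (5) and (6), $\bar e=t-J\gamma$ and $\mu=\bar e+W\gamma$. At $\tau=\tau^*$, the first term of (11) equals

$$\operatorname{av}\beta\big[\tfrac12|\bar e|^2+W\gamma\cdot W(\gamma-\kappa)\big]=\tfrac12\operatorname{av}\beta\big[|\mu|^2+|W\gamma|^2-2W\gamma\cdot W\kappa\big]. \tag{12}$$

By (4), $A=\sigma\Omega-\kappa\gamma^\top$. With (3) this gives, for every $y\in\mathbb R^2$,

$$(\gamma\cdot y)^2-2(\gamma\cdot y)(\kappa\cdot y)=(\sigma^2-2\sigma c+1)|y|^2-|(A-I)y|^2\ \ge\ -|(A-I)y|^2.$$

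Applied to the two rows of $W$, it yields $|W\gamma|^2-2W\gamma\cdot W\kappa\ge-|W(A-I)^\top|_F^2$, where $|\cdot|_F$ is the Frobenius norm.

Up to sign, $W(A-I)^\top$ is the deviation of $Yu^\top$ from its $\beta$-weighted mean. Furthermore $|u|^2\le r^2|A-I|_F^2\le(r^2/\lambda)\operatorname{av}|u|^2$. Hence

$$\operatorname{av}\big[\beta|W(A-I)^\top|_F^2\big]\le\operatorname{av}\big[\beta|Y|^2|u|^2\big]\le1.37\cdot0.27\operatorname{av}|u|^2\le\tfrac25\operatorname{av}|u|^2.$$

With (11) and (12), this gives

$$D(\tau^*)\ge\operatorname{av}\big[\beta\mathcal Q-\tfrac15|u|^2\big],\qquad \mathcal Q=\tfrac12|\mu|^2+(1-x+\zeta)|g|^2-\zeta|m|^2.$$

*Step 3: a quadratic form.* Since $\mu=m-\delta g$ and $u=g+\delta m$,

$$\mathcal Q-\tfrac15|u|^2=\big(\tfrac12-\tfrac x5-\zeta\big)|m|^2-\tfrac75\delta\,m\cdot g+\big(\tfrac45-\tfrac x2+\zeta\big)|g|^2.$$

This form in $(m,g)$ is positive definite if its two diagonal coefficients are positive and their product exceeds $0.49x$. As $r^2\le1/8$, we have $x\le0.27(1-\eta^2)$ and $|\zeta|\le Sr(1-\eta)\le0.184(1-\eta)$. There are two cases.

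- If $\eta\ge-0.6$, then $x\le0.27$ and $|\zeta|\le0.3$. The product is at least $(0.446-\zeta)(0.665+\zeta)\ge0.14>0.49x$.
- If $\eta<-0.6$, then $x\le0.18$ and $|\zeta|\le0.37$. The product is at least $(0.464-\zeta)(0.71+\zeta)\ge0.10>0.49x$.

Both factors are positive in each case. So $\mathcal Q\ge0$ and $\beta\mathcal Q\ge\mathcal Q$, and $D(\tau^*)>0$ unless $m=g=0$ at every point.

In that case (6) gives $A=I$. Then (3) reads $\gamma\gamma^\top=(\sigma^2-1)I$, which forces $\gamma=0$ and $\sigma=1$. Finally $t=m+\delta h=0$, so the pose is the goal. ∎

## V. Equilibria at Zero Weight

**Theorem 1** (All equilibria of IBVS). *Under Assumption 1, let $\ell\le1/2$.*

1. *If $\lambda=\Lambda$, the goal is the only critical point of $E_0$ in $M$.*
2. *If $\lambda<\Lambda$, there is exactly one other critical point $x^\dagger$, and it is a strict saddle. In axes with $\Sigma=\operatorname{diag}(\Lambda,\lambda)$, it is*

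$$R=\operatorname{diag}(1,-1,-1),\qquad T=\Big(0,\ 0,\ 1+\frac{\Lambda+\lambda}{\Lambda-\lambda}\Big).$$

*Proof.* At a critical point, $\langle e,s-f\rangle=0$ for every $f$. By (7) and Lemma 2(3), $S^2\le0.27$.

The same orthogonality gives $\|2s-p-f\|=\|(s-f)+e\|=\|(s-f)-e\|=N^*$. The odd part of $2s-p-f$ is $Y$. By (5) and Lemma 2(2),

$$r^2\operatorname{av}|Y|^2\le1.08\,r^4=1.08\,\ell^2\lambda\le0.27\lambda.$$

If $\eta>-1$, then $D(\tau^*)=0$ by criticality, and Lemma 4 shows that the pose is the goal.

On the set $\eta=-1$ we have $\gamma=0$ and $A=\left(\begin{smallmatrix}a&b\\ b&-a\end{smallmatrix}\right)$, with $a^2+b^2=\sigma^2>0$. There

$$2E_0=|t|^2+(a^2+b^2+1)(\Lambda+\lambda)-2a(\Lambda-\lambda).$$

A critical point must have $t=0$, $b=0$ and $a=(\Lambda-\lambda)/(\Lambda+\lambda)$. This is impossible if $\lambda=\Lambda$, and gives $x^\dagger$ otherwise. The cost is invariant under $(t,A,\gamma)\mapsto(-t,A,-\gamma)$. Its derivatives in the two tilt directions therefore vanish at $x^\dagger$ as well, and $x^\dagger$ is critical.

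Consider the curve $q=(p_1,\,-p_2\cos\alpha,\,d+p_2\sin\alpha)$ through $x^\dagger$, where $p_1,p_2$ denote the components of $p$. The coefficient of $\alpha^2$ in $2E_0$ is

$$-(\sigma+\sigma^2)\lambda+3\sigma^4\operatorname{av}[|p|^2p_2^2]-2\sigma^3\operatorname{av}[(p_1^2-p_2^2)p_2^2]\ \le\ \lambda(-\sigma-\sigma^2+5\sigma^3r^2).$$

It is negative, because $\sigma<1$ and $r^2\le1/8$. ∎

The theorem places no depth floor, image border or distance bound on the current pose. It applies to every law whose equilibria are the zeros of $L^\top e$, including the transposed and damped laws. It also describes the reprojection error of noise-free pose estimation from such a frontal view.

## VI. Regions of Attraction

**Lemma 5** (Rank). *If $S<1$, then $L$ has rank 6.*

*Proof.* A rigid motion that leaves every feature at rest has $\dot q=\vartheta q$, with a scalar $\vartheta$ at each point. Its even and odd parts are

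$$\dot q_0=\vartheta_{\rm e}q_0+\vartheta_{\rm o}Qp,\qquad \dot Qp=\vartheta_{\rm o}q_0+\vartheta_{\rm e}Qp.$$

Suppose $q_0$ is not in the range of $Q$. Comparing the first equation at two independent points gives $\vartheta_{\rm o}=0$ at both. Then $Qp\cdot\dot Qp=0$ gives $\vartheta_{\rm e}=0$ at both, and the motion is zero.

Otherwise the camera centre lies in the target plane, and the motion is a planar one, $\dot q=a+\omega q^\perp$. Every point then satisfies $\omega|q|^2+a\cdot q^\perp=0$. For a nonzero motion this defines a line or a circle through the camera centre. Assumption 1 excludes the line. A circle through the vertices of a parallelogram has the same centre as the parallelogram, so $|q_0|=r$. This contradicts $d>r$. ∎

Call $(\operatorname{av}|e|^2)^{1/2}$ the *RMS error*, and put

$$\varepsilon_0=\sqrt{\lambda+\Lambda},\qquad \varepsilon_1=\sqrt\lambda/r-\sqrt\Lambda.$$

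If $\ell\le1/2$, then $\varepsilon_0\le r<\varepsilon_1$. For a square viewed from five side lengths, $\varepsilon_0\approx0.14$ and $\varepsilon_1\approx0.61$ in normalised image units.

**Theorem 2** (Convergence without a barrier). *Under Assumption 1, let $\ell\le1/2$.*

1. *Along an IBVS trajectory with initial RMS error below $\varepsilon_1$, the depths stay bounded away from zero and $L$ keeps full rank. The trajectory is unbounded, or converges to the goal, or converges to $x^\dagger$. The starts of the last kind form a null set, which is empty for isotropic targets.*
2. *If the initial RMS error is below $\varepsilon_0$, the IBVS trajectory is bounded. No larger level has this property.*
3. *For every $0<\varepsilon<\varepsilon_1$ there is $\rho_1>0$ such that, for all $0<\rho\le\rho_1$, the law (2) converges to the goal from almost every start in $\{E_\rho\le\varepsilon^2/2\}$.*

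*Proof.* (1) With $a$ as in Lemma 2(1), the RMS error is at least

$$\big(\operatorname{av}(a\cdot(h-p))^2\big)^{1/2}\ge\sigma\sqrt\lambda-\sqrt\Lambda.$$

So where the RMS error is at most $\varepsilon<\varepsilon_1$, we have $S\le S_1$ for a constant $S_1<1$. There $Z\ge d-r\ge r/S_1-r>0$, and Lemma 5 applies. Also $t=\operatorname{av}[zs]$ is bounded there. The error does not increase along the flow, so a bounded trajectory stays in a compact subset of $\{S<1\}$. Lemma 1 and Theorem 1 give the claim.

(2) Let $Q'$ be the upper block of $Q$ and $Q''$ its last row. In the coordinates $(t,\sigma,R)$,

$$E_0=\tfrac12|t|^2+\tfrac12\varepsilon_0^2-\sigma\operatorname{tr}\big[(Q'-tQ'')\Sigma\big]+\sigma^2F, \tag{13}$$

where $F$ is smooth up to $\sigma=0$. Hence $d$ is bounded on every sublevel set below $\varepsilon_0^2/2$.

Conversely, start from $t=\gamma=0$ and $A=-\sigma I$, the half-turn of [4]. The error $e=-(1+\sigma)p$ is the image velocity of an axial translation, so IBVS gives $\dot\sigma=-(1+\sigma)$. The camera reaches infinity in finite time. The initial RMS error $(1+\sigma)\varepsilon_0$ can be arbitrarily close to $\varepsilon_0$.

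(3) For $\rho>0$ the sublevel set is compact, by the bounds in (1) and the pose term. By Lemma 1, it suffices to show that the goal is its only second-order point when $\rho$ is small. Suppose there are other such points along a sequence $\rho\to0$.

If $d$ stays bounded, a subsequence converges to a second-order point of $E_0$, which is the goal by Theorem 1. The Hessian of $E_0$ there is $L^\top L/n\succ0$. So for small $\rho$, $E_\rho$ is strictly convex on a fixed coordinate ball around the goal, and has no other critical point in it. This is a contradiction.

We may therefore assume $\sigma\to0$. We use (13) together with

$$P=\tfrac12d^2(1+|t|^2)-d\,\nu\cdot(t,1)+\tfrac32-\cos\theta.$$

Stationarity in $t$ reads $t+O(\sigma)+\rho d^2(t+O(\sigma))=0$, so $t=O(\sigma)$. With $H(R)=-\operatorname{tr}(Q'\Sigma)$, stationarity in $d$ then reads

$$\rho d^2\,(1+O(\sigma))=\sigma H(R)+O(\sigma^2).$$

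Thus $\rho d^2=O(\sigma)$, and any limit $R_\infty$ of the rotations has $H(R_\infty)\ge0$. As a function of $R$ alone, $E_\rho/\sigma$ equals a constant plus $H+O(\sigma)$ in $C^2$. So $R_\infty$ is a second-order point of $H$.

Since $H$ is linear in $R$, its second derivatives about three orthogonal axes sum to $-2H$. At $R_\infty$ this sum is both nonnegative and nonpositive, so the value, gradient and Hessian of $H$ all vanish there. Rodrigues' formula then gives $H\equiv0$ on $\mathrm{SO}(3)$, whereas $H(I)=-\varepsilon_0^2$. ∎

By (13), for $\varepsilon>\varepsilon_0$ and small $\rho$ the set in item 3 contains poses of every orientation.

## VII. Every Weight, With a Barrier in the Potential

### A. Barrier cost

Fix $X>2r$, $0<Z_{\min}<3/4$ and $0\le\eta_0<1$. The admissible set and the barrier cost are

$$K=\{|s_i|<X,\ Z_i>Z_{\min}\ \forall i;\ \ \eta>\eta_0\},\qquad E_B=E_\rho+\operatorname{av}\big[\Phi(|s|^2)+\Psi(Z)\big]+\Theta(\eta).$$

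The functions $\Phi,\Psi,\Theta$ are nonnegative, $C^2$ and semialgebraic, and each tends to infinity at its limit in $K$. We require that:

- $\Phi$ is nondecreasing and vanishes for $|s|\le2r$;
- $\Psi$ is nonincreasing and vanishes for $Z\ge3/4$;
- $\Theta$ is nonincreasing and vanishes near $\eta=1$.

The flat-top barrier of [1], applied to the margins $X^2-|s|^2$, $Z-Z_{\min}$ and $\eta-\eta_0$, qualifies with any positive gains and narrow enough bands. The *barrier law* is (2) with $\nabla E_B$ in place of $\nabla E_\rho$.

### B. Convergence theorem

**Theorem 3** (Zero threshold and visibility). *Under Assumption 1, let $\lambda=\Lambda$ and $\ell\le1/4$. For every $\rho>0$:*

1. *every critical point of $E_\rho$ in $M$ with $\eta\ge0$, other than the goal, is a strict saddle;*
2. *every critical point of $E_B$ in $K$, other than the goal, is a strict saddle;*
3. *every trajectory of the barrier law exists for all time and stays in $K$, and from almost every start in $K$ it converges to the goal.*

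*Proof.* We treat items 1 and 2 together, taking the barrier to be zero for item 1. Consider a second-order point with $\eta\ge0$. Then $k\le1$, and $r^2\le1/32$ by (1).

*Step 1: lateral balance.* Put $a=(1+2\Phi')/z^2$. Stationarity in $t$ reads

$$\operatorname{av}[a(t+Ap)]+\operatorname{av}[\beta\delta p]+\rho d^2(t+\Omega\gamma)=0.$$

Here $\operatorname{av}a\ge\operatorname{av}z^{-2}\ge\operatorname{av}\beta$, while $|Ap|\le S$ and $|\delta p|\le Sr$. Solving for $t$ gives

$$t=\chi t_1-(1-\chi)\Omega\gamma,\qquad 0<\chi\le1,\qquad |t_1|\le S(1+r). \tag{14}$$

The first two components of $V$ are $d(t+\Omega\gamma)=\chi d(t_1+\Omega\gamma)$. Their norm is at most $r(1+r)+1\le1.21$.

*Step 2: the roll satisfies $c\ge0.4$.* Identify $\mathbb R^2$ with $\mathbb C$. A further roll by $\alpha$ leaves $T$ and the barrier unchanged. By (4), the cost along this roll is a constant minus $\operatorname{Re}(e^{i\alpha}C)$, where

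$$C=C_0+\tfrac12\rho(1+\eta)e^{i\phi},\qquad C_0=\operatorname{av}[h\bar p].$$

At a second-order point, $C$ is real and nonnegative. So it suffices to show that $e^{-i\phi}C$ lies in the convex cone

$$\Gamma=\{y\in\mathbb C\setminus\{0\}:\ \operatorname{Re}y\ge0.4|y|\}.$$

This cone contains every closed disc with centre $y_0>0$ and radius $0.9y_0$.

Suppose first that $S^2>0.27$, and take $f$ from Lemma 2(3). Then $N^*<N/2$ and $d<1.93r<N$. The retreat towards $f$ does not increase the barrier: it increases depths, fixes $\eta$, and decreases $|s|$ wherever $|s|>r$. Stationarity along the retreat, (7) and Step 1 give

$$\tfrac12N^2\le\rho d\,V\cdot(f,1)\le\rho d\,(d+1.21r)\le3.14\,\rho rN.$$

Hence $|C_0|\le rN\le6.28r^2\rho\le0.2\rho$. As $\frac12\rho(1+\eta)\ge\rho/2$, we obtain $e^{-i\phi}C\in\Gamma$.

Suppose now that $S^2\le0.27$, and use axes with $w=(1,0)$. By (4), (6) and (14),

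$$e^{-i\phi}h=\beta\,(bp_1+i\sigma p_2-\sigma jp_1),$$

where $b=\sigma\eta+(1-\chi)|\gamma|^2\ge0$, and $j\in\mathbb C$ satisfies $|j|\le|t_1|\le0.62$. Let $\Sigma'=\operatorname{av}[\beta pp^\top]$, $y_1=\Sigma'_{11}-i\Sigma'_{12}$ and $y_2=\Sigma'_{22}+i\Sigma'_{12}$. Then

$$e^{-i\phi}C_0=by_1+\sigma(y_2-jy_1).$$

Isotropy gives $\lambda I\preceq\Sigma'\preceq1.37\lambda I$. So $y_1$ and $y_2$ lie within $0.185\lambda$ of $1.185\lambda$, and

$$|y_2-jy_1-1.185\lambda|\le(0.185+0.62\cdot1.37)\lambda<0.9\cdot1.185\lambda.$$

Thus $y_1$ and $y_2-jy_1$ lie in $\Gamma$, and so does $e^{-i\phi}C$.

*Step 3: the pose term and the barrier share a sign.* Consider the motion (8) with any $|\tau|\le3kr^2$, so that $|kw-\tau|\le1.1k$. Minimising (10) over $V$ and using $1-\eta\ge k^2$ gives

$$4c\dot P\ge(1-c)(4c^2+5c-1)+k^2\big(2c^2(1+c)-1.21\big).$$

The right side is affine in $k^2\in[0,1]$ and is nonnegative at $k=0$. At $k=1$ it equals $6c+c^2-2c^3-2.21$, which increases on $[0.4,1]$ and is positive at $0.4$. Hence $\dot P\ge0$.

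The three barrier terms do not decrease either:

- where $|s|\ge2r$, we have $Z\,s\cdot\dot s\ge|s|\big(2r(1-r)-r-3r^2\big)\ge0$;
- where $Z\le3/4$, we have $\dot Z=cZ-1-\kappa\cdot p\le r-1/4<0$;
- everywhere, $\dot\eta=-c(1-\eta)\le0$.

The total derivative is zero, so

$$D(\tau)\le0\qquad\text{whenever }|\tau|\le3kr^2. \tag{15}$$

*Step 4: the point is the goal.* Since $D(\tau)=\langle e,\,(1+\kappa\cdot p)e+(\kappa\cdot p)p+\tau\rangle$, inequality (15) implies

$$(1-r)\|e\|\le\|(\kappa\cdot p)p+\tau\|. \tag{16}$$

If $S^2>0.27$, take $f$ as in Step 2 and $\tau=-(\kappa\cdot f)f$. The right side of (16) is then at most $2rN^*$, so $\|e\|\le N^*$. This gives $N\le N^*+\|e\|\le2N^*<N$, a contradiction.

Hence $S^2\le0.27$, and (16) with $\tau=0$ gives $\|e\|\le\sqrt{1.37}\,kr^2/(1-r)\le1.5kr^2$. By (5) and the Cauchy–Schwarz inequality,

$$(\operatorname{av}|Y|^2)^{1/2}\le r+2\|e\|\le1.54r,\qquad |J\kappa|\le1.37\cdot1.54\,kr^2,\qquad |\bar e|\le\|e\|.$$

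It follows that $r^2\operatorname{av}|Y|^2\le2.38\,\ell^2\lambda<0.27\lambda$ and $|\tau^*|\le2.86\,kr^2$. By (15) and Lemma 4, the point is the goal. This proves items 1 and 2.

The sublevel sets of $E_B$ are compact subsets of $K$, because $\rho>0$ and the barrier diverges at $\partial K$. They are forward invariant and they cover $K$. Item 3 now follows from item 2 and Lemma 1. ∎

"Almost every" cannot be replaced by "every". The roll angle maps $K$ to the circle, with degree one on the loop of pure rolls of the goal. So $K$ is not contractible, and the obstruction of [18] applies.

## VIII. Discussion

*What is guaranteed.* Table I lists the results. All of them require Assumption 1 and the centred frontal goal.

**Table I. Scope of the results.**

| Result | Target | Weight | Poses |
|---|---|---|---|
| All equilibria (Thm. 1) | $\ell\le1/2$ | $0$ | all of $M$ |
| Convergence or unbounded retreat, almost everywhere (Thm. 2) | $\ell\le1/2$ | $0$ | RMS error below $\varepsilon_1$ |
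| Convergence almost everywhere (Thm. 2) | $\ell\le1/2$ | $(0,\rho_1]$ | a sublevel set below $\varepsilon_1^2/2$ |
| No spurious minimum (Thm. 3) | isotropic, $\ell\le1/4$ | every $\rho>0$ | tilt at most $90^\circ$ |
| Visibility, and convergence almost everywhere (Thm. 3) | isotropic, $\ell\le1/4$ | every $\rho>0$ | all of $K$ |

*The hypotheses.* Central symmetry cannot simply be dropped. A small equilateral triangle, centred and frontal, is isotropic. If its viewing rays meet at an angle $\alpha<60^\circ$, multiplying the distance to one vertex by $2\cos\alpha-1$ preserves all three sides. This gives a second pose with zero error, a classical three-point ambiguity [19]. Tilted goals can likewise have a second minimum [4], [13]. The constants $1/2$ and $1/4$ were chosen to keep the proofs short, and we do not claim that they are sharp.

*Nearby geometries.* Exact symmetry is not needed on a fixed compact set of poses at a fixed weight. Suppose that arbitrarily small perturbations of the object points in $\mathbb R^3$ had second-order points other than the goal in a compact set covered by Theorem 1 or 3. These points would accumulate at the goal, which its positive definite Hessian forbids. This argument gives no explicit tolerance.

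*Limitations.* The results concern the continuous-time flow with exact features, depths and pose. We do not prove that the starts from which IBVS retreats form a null set, and $\rho_1$ is not explicit. As in [1], $M$ includes views from behind the target. Choosing $\eta_0\ge X/\sqrt{1+X^2}$ removes these from $K$. Theorem 3 uses isotropy and the circular image region in its roll test. Its extension to elongated targets and to the rectangular barrier of [1] remains open.

## IX. Conclusion

For a centrally symmetric planar target of apparent size at most $1/2$, viewed frontally and centred at the goal, the image error has no spurious local minimum and at most one saddle. For isotropic targets of apparent size at most $1/4$, no pose weight creates a minimum up to a tilt of $90^\circ$. For those targets, a barrier on a circular image region, on depth and on tilt gives visibility and almost global convergence on its domain, at every positive weight. Tilted goals and the measure of the retreating starts are the next questions.
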